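# Variation of eigenvectors under deletion and the accuracy of leading principal components

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Order determination by resampling rests on the belief that a sample eigenvector is reproducible only if it estimates something. We prove this for any fixed number of leading principal components, with no restriction on the dimension or the covariance matrix, when quadratic forms in the standardized observations are uniformly square integrable. A sample score vector is asymptotically uncorrelated with the population score vectors if and only if it becomes unpredictable once any fixed fraction of the observations is withheld. If the cut-off for the components examined does not split a near tie among boundedly many population eigenvalues, the relation is exact in the limit. A score vector having squared correlation $R^2$ with the leading population scores keeps a squared overlap $(1-\varepsilon/R^2)_+$ after a fraction $\varepsilon$ of the sample is deleted. This gives a consistent estimator of $R^2$ that needs no tuning parameter or model for the noise covariance, and hence a method of order determination.

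*Some key words*: Bootstrap; Ladle estimator; Noise sensitivity; Order determination; Principal component analysis; Subsampling.

## 1. INTRODUCTION

Every principal component analysis requires a decision on how many components to keep. Suppose that we observe $n$ independent copies of

$$X=\Sigma^{1/2}Z,\qquad E(ZZ^{T})=I_p,\tag{1}$$

where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$ and eigenvectors $v_1,\ldots,v_p$. The mean is taken as known, so the data are not centred. If $p$ is fixed and $\lambda_d>\lambda_{d+1}=\cdots=\lambda_p$, the order is $d$. If $p$ is large, a sample component can be unrelated to the population even when its population eigenvalue is well separated (Baik et al., 2005; Paul, 2007). The useful order is then the number of sample components that carry information.

Ye & Weiss (2003) suggested recognizing these components by their small variation under the bootstrap. Luo & Li (2016) combined that variation with the eigenvalues in the ladle estimator. They proved, for fixed $p$, that the variation is negligible at a population eigengap and nonnegligible at a tie. In high dimensions this does not settle whether a stable eigenvector is an accurate one. A resample shares most of its noise with the original sample, and so might reproduce a purely accidental direction.

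Existing results treat parts of this question. Angles between sample and population eigenvectors are known in spiked models (Paul, 2007; Benaych-Georges & Nadakuditi, 2012; Bloemendal et al., 2016), and for separated subspaces when the effective rank is $o(n)$ (Dinh et al., 2026). For outlying sample eigenvalues they can be estimated from the spectrum (Nadakuditi, 2014). Chandak & Yun (2026) compare disjoint subsamples in the spiked model with white noise, and find that splitting raises the detection threshold. Attal & Allez (2024, 2025) compute overlaps between Gaussian matrices and their submatrices. Sensitivity of noise eigenvectors to resampling is known for matrices with independent entries (Chatterjee, 2014; Bordenave et al., 2020; Wang, 2022; Zhu & Kunisky, 2026). Those proofs use fine information about the spectrum that is unavailable for a general $\Sigma$.

We relate variation to accuracy directly, for a fixed number of components and under a moment condition on $Z$. Theorem 1 shows, for arbitrary $p$ and $\Sigma$, that an uninformative component is not reproduced by any procedure that misses a fixed fraction of the data. This includes the bootstrap. Theorem 2, which excludes certain near ties, shows that the fraction of the sample whose deletion destroys a component equals its squared correlation with the population components. Theorem 3 turns this into an estimator. The results are asymptotic, without rates, and concern principal component analysis only. All proofs are in the Appendix.

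## 2. DELETION PLOT AND DELETION ESTIMATOR

Let $\mathbf X$ be the $n\times p$ data matrix. Its $j$th left and right singular vectors, $\hat u_j$ and $\hat v_j$, are the $j$th sample score vector and direction. Singular vectors with singular value zero are taken to be zero. The population score vectors are

$$u_i=(n\lambda_i)^{-1/2}\mathbf Xv_i,$$

with $u_i=0$ for $i>p$. Under Assumption 1 below, any fixed number of $u_1,\ldots,u_p$ are asymptotically orthonormal. Fix $k<p$, the number of components to be examined. The accuracy of the $j$th component is the unobservable quantity

$$R_j^2=\sum_{i=1}^k(u_i^{T}\hat u_j)^2\qquad(j=1,\ldots,k).$$

Asymptotically, this is the squared multiple correlation of its scores with the first $k$ population scores.

Let $\mathcal I\subseteq\{1,\ldots,n\}$ have size $m$. Replace the rows of $\mathbf X$ outside $\mathcal I$ by zeros, and let $u_l^*$ and $v_l^*$ be the singular vectors of the result. The observable counterpart of $R_j^2$ is the overlap

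$$r_j(\mathcal I)=\sum_{l=1}^k(u_l^{*T}\hat u_j)^2 .$$

We call the plot of $r_j(\mathcal I)$ against the deleted fraction $1-m/n$ the deletion plot. We also write $B_k=(v_1,\ldots,v_k)$, and define $\hat B_k$ and $B_k^*$ likewise.

We shall show that the deletion plot approaches a straight line from $(0,1)$ to $(R_j^2,0)$, and is zero thereafter. The area under it is then $R_j^2/2$, which suggests the following definition.

**DEFINITION 1.** *Draw $\mathcal I_1,\ldots,\mathcal I_n$ independently, each by choosing a size uniformly from $\{1,\ldots,n\}$ and then a subset of that size uniformly. The deletion estimators of accuracy and of order are*

$$\hat a_j=\frac2n\sum_{s=1}^n r_j(\mathcal I_s),\qquad \hat d(t)=\#\{j\le k:\hat a_j>t\}\quad(0<t<1).$$

The level $t$ is the smallest squared correlation for which the user wishes to keep a component.

## 3. THEORETICAL CHARACTERIZATION OF THE VARIATION OF EIGENVECTORS

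Throughout, $n\to\infty$, and $p$, $\Sigma$ and the distribution of $Z$ may all depend on $n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

*Assumption* 1. The variables $(Z^{T}HZ-\operatorname{tr}H)^2$, over all $n$ and all symmetric $H$ with $\|H\|_F\le1$, are uniformly integrable.

This holds if $Z$ is a rotation of a vector of independent standardized variables with uniformly integrable fourth powers. Independence is not needed: it also holds if $Z$ has mean zero and satisfies a Poincaré inequality with a bounded constant.

The next definition describes what a resample can produce.

**DEFINITION 2.** *A random vector of length at most one is $\varepsilon$-blind if it is a function of the observations outside a set $\mathcal J$ of at least $\varepsilon n$ indices, and of auxiliary variables independent of the sample. The set $\mathcal J$ may depend on the auxiliary variables. An $\varepsilon$-blind direction is such a vector in $\mathbb R^p$. An $\varepsilon$-blind score is such a vector in $\mathbb R^n$ that vanishes on $\mathcal J$.*

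A blind vector may use full knowledge of the distribution of $X$.

**THEOREM 1.** *Suppose that Assumption 1 holds, and fix $j\le p$. For any sequence $\Sigma$, the following are equivalent:*

*(i) $u_i^{T}\hat u_j=o_P(1)$ for every fixed $i$;*

*(ii) $w^{T}\hat u_j=o_P(1)$ for every $\varepsilon\in(0,1)$ and every sequence of $\varepsilon$-blind scores $w$;*

*(iii) for every $C>0$,*

$$\liminf_{n\to\infty}\ \frac1n\sum_{i\ge j}\frac{\lambda_i^2}{\{\lambda_j(1+Cn^{-1/2})-\lambda_i\}^2}\ge1.\tag{2}$$

*These conditions also imply that $w^{T}\hat v_j=o_P(1)$ for every $\varepsilon\in(0,1)$ and every sequence of $\varepsilon$-blind directions $w$.*

Thus a component of pure noise is not reproduced even from 99% of the data. Condition (iii) is a form of the eigenvalue-eigenvector pattern of Luo & Li (2016) that holds in any dimension. What matters is the total crowding of the spectrum below $\lambda_j$.

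A bootstrap sample omits more than $n/4$ observations with probability tending to one, and its eigenvectors are then $1/4$-blind. If (i) holds for $j=k$, the last row of $\hat B_k^{T}B_k^*$ therefore tends to zero, which gives the following.

**COROLLARY 1.** *If Assumption 1 holds and (i) holds for $j=k$, then the bootstrap average of $1-|\det(\hat B_k^{T}B_k^*)|$, which is the variability used in the ladle estimator, converges in probability to its maximal value 1.*

To describe informative components, define for $\omega>\lambda_{k+1}$

$$\sigma(\omega)=\sum_{i>k}\frac{\lambda_i}{\omega-\lambda_i},\qquad \nu(\omega)=\sum_{i>k}\frac{\lambda_i^2}{(\omega-\lambda_i)^2},\tag{3}$$

and let $\omega_*$ solve $\nu(\omega_*)=n$. For $j\le k$ put

$$a_j=\{1-\nu(\lambda_j)/n\}_+,\qquad b_j=a_j/\{1+\sigma(\lambda_j)/n\},$$

with $a_j=b_j=0$ if $\lambda_j=\lambda_{k+1}$.

*Assumption* 2. We have $n^{1/2}\{\max(\lambda_k,\omega_*)-\lambda_{k+1}\}/\lambda_{k+1}\to\infty$.

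This holds if the relative gap between $\lambda_k$ and $\lambda_{k+1}$ is of larger order than $n^{-1/2}$. It also holds, with no gap, if a diverging number of eigenvalues lie within relative distance $O(n^{-1/2})$ of $\lambda_{k+1}$. It can therefore fail only when the cut-off splits a near tie among boundedly many eigenvalues. The values $\lambda_1,\ldots,\lambda_k$ may be tied or may diverge at different rates, and the rest of the spectrum need not converge.

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold, $k$ is fixed, and $\mathcal I$ is chosen independently of the data with $1-m/n\to\varepsilon\in(0,1)$. Then, for $j=1,\ldots,k$,*

$$R_j^2=a_j+o_P(1),\qquad r_j(\mathcal I)=\Big(1-\frac{\varepsilon}{R_j^2}\Big)_++o_P(1).\tag{4}$$

*For the directions, with $0/0=0$,*

$$\hat B_k^{T}B_kB_k^{T}\hat B_k=\operatorname{diag}(b_j)+o_P(1),\qquad 
\hat B_k^{T}B_k^*B_k^{*T}\hat B_k=\operatorname{diag}\Big\{\frac{(a_j-\varepsilon)_+}{a_j-\varepsilon b_j}\Big\}+o_P(1).\tag{5}$$

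The first relations in (4) and (5) extend the angle formulas cited in §1. The main assertion is the second relation in (4), which involves neither $p/n$ nor the noise spectrum. It shows, for instance, that a half-sample retains nothing of a component whose accuracy is below $1/2$.

## 4. CONSISTENCY OF THE DELETION ESTIMATOR

Because (4) covers informative and uninformative components alike, accuracy can be estimated without a preliminary estimate of the order.

**THEOREM 3.** *Under Assumptions 1 and 2 with $k$ fixed, $\hat a_j-R_j^2=o_P(1)$ for every $j\le k$. Put $a_0=1$ and $a_{k+1}=0$. If $\liminf a_d>t>\limsup a_{d+1}$ for some $d\in\{0,\ldots,k\}$, then $\mathrm{pr}\{\hat d(t)=d\}\to1$.*

In particular, suppose that $d$ components have accuracy bounded away from zero and that the others have vanishing accuracy. Then $\hat d(t)$ is consistent for $d$ at every sufficiently small $t$.

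## 5. EXAMPLES

The first two examples evaluate the limits above. The last two show what the assumptions exclude.

(i) *White noise.* Let $\lambda_j=1+\theta_j$ for $j\le k$, with $\theta_j\ge0$, and let the other eigenvalues equal 1. Assumption 2 holds whenever $p\to\infty$, and $a_j=\{1-(p-k)/(n\theta_j^2)\}_+$. If $p/n\to\gamma$, then $\hat d(t)$ counts the $\theta_j$ above $\{\gamma/(1-t)\}^{1/2}$, provided none has that limit. As $t$ decreases, this threshold approaches the full-sample phase transition $\gamma^{1/2}$. For $p=n$ and $\theta_1=1.25$, the limiting accuracy is $0.36$. The limiting overlap is $0.72$ after deleting a tenth of the sample, and zero after deleting half.

(ii) *Very high dimension.* In the same model let $p/n\to\infty$ and $\theta_1=2(p/n)^{1/2}$. Then $a_1\to3/4$ and $b_1\to0$. By (5), $\hat v_1$ is reproducible although it is asymptotically orthogonal to $v_1$. In general, reproducibility certifies the scores but not the direction, which is why accuracy was defined through scores.

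(iii) *An outlying observation.* Let $p=n$, $\Sigma=I$ and $Z=\eta Z_0$, where $Z_0$ is standard normal and independent of $\eta$. Let $\eta^2$ equal a large constant $L$ with probability $1/n$, and $(n-L)/(n-1)$ otherwise. The variables in Assumption 1 have bounded means, and (2) holds for $j=1$. With probability tending to $e^{-1}$, exactly one observation is inflated. Then $\hat u_1$ is close to its coordinate vector and is reproduced by any subsample containing it. So uniform integrability cannot be replaced by bounded means in Theorem 1.

(iv) *A finite tie.* Let $X\sim N(0,I_2)$ and $k=1$. Then $R_1^2$ is asymptotically the squared cosine of a uniform angle that is independent of $\mathbf X\mathbf X^{T}$, and hence of the deletion plot. So Assumption 2 cannot be dropped from Theorems 2 and 3.

## APPENDIX

### A.1. Preliminaries

We may pass to subsequences freely. "With high probability" means with probability tending to one, and $C$ and $\kappa$ denote positive constants. Assumption 1 is invariant under rotations, so we take $\Sigma$ diagonal. For deterministic $H$ the assumption gives

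$$\operatorname{var}(Z^{T}HZ)\le C\|H\|_F^2,\qquad E\|HZ\|^4\le C\|H\|_F^4,\qquad E(Z^{T}HZ)^2\le C\|H\|_*^2.\tag{A1}$$

Fix $q\ge0$. Call the first $q$ coordinates the head and the others the tail. Put $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_q)$ and $V=\operatorname{diag}(0,\ldots,0,\lambda_{q+1},\ldots,\lambda_p)$. In this Appendix the sums (3) run over $i>q$. Define also

$$\nu(\omega,\omega')=\sum_{i>q}\frac{\lambda_i^2}{(\omega-\lambda_i)(\omega'-\lambda_i)},\qquad z_N(\omega)=\omega\{N+\sigma(\omega)\}.$$

The function $z_N$ is the usual map from population spikes to sample eigenvalues (Bai & Yao, 2012), and $dz_N/d\omega=N-\nu(\omega)$. The function $\nu$ is decreasing and convex. Comparing terms shows that

$$\frac{\omega'}{\omega}\le\Big\{\frac{\nu(\omega)}{\nu(\omega')}\Big\}^{1/2}\le\frac{\omega'-\lambda_{q+1}}{\omega-\lambda_{q+1}}\qquad(\lambda_{q+1}<\omega<\omega').\tag{A2}$$

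A deterministic sequence $(N,\omega)$ is called regular if $\kappa n\le N\le n$,

$$n^{1/2}(\omega-\lambda_{q+1})/\omega\to\infty,\qquad \limsup\nu(\omega)/N<1.$$

Let $\mathbf Z$ have rows $Z_1^{T},\ldots,Z_N^{T}$, and let $\Xi=(\xi_1,\ldots,\xi_q)$ be its first $q$ columns. Put

$$G_0=\mathbf ZV\mathbf Z^{T},\qquad G=G_0+\Xi\Lambda\Xi^{T},\qquad \Psi_t=\sum_{i\le t}Z_iZ_i^{T},\qquad T_t=V^{1/2}\Psi_tV^{1/2}.$$

The score vectors of the first $N$ observations are the eigenvectors of $G$. Its eigenvalues are denoted by $\mu_1\ge\mu_2\ge\cdots$.

### A.2. Adding the observations one at a time

We follow a resolvent as the observations arrive. This idea is used in the barrier arguments of Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018). The compensation that makes the resolvent nearly a martingale is analogous to the characteristics of von Soosten & Warzel (2019).

For a regular pair put $z=z_N(\omega)$, $c=z/(N\omega)\ge1$ and

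$$M_t=zI-c(N-t)V-T_t,\qquad A_t=cn^{1/2}V^{1/2}M_t^{-1}V^{1/2}\qquad(0\le t\le N).$$

Then $M_0=cN(\omega I-V)\succ0$ and $M_N=zI-T_N$. Also $\|A_0\|\to0$, $\operatorname{tr}A_0=n^{1/2}(c-1)$ and $\operatorname{tr}A_0^2=n\nu(\omega)/N^2$.

Suppose that $M_t\succ0$. Write $A=A_t$, $Z=Z_{t+1}$, $\Gamma=n^{-1/2}(c^{-1}ZZ^{T}-I)$ and

$$D=(I+n^{-1/2}A)^{-1},\quad \tilde Z=DZ,\quad \Delta=Z^{T}ADZ-\operatorname{tr}A_0,\quad \rho=(1-n^{-1/2}\Delta)^{-1}.$$

We have $M_{t+1}=M_t+cV-V^{1/2}ZZ^{T}V^{1/2}$. By the Sherman–Morrison formula, $M_{t+1}\succ0$ if and only if $\Delta<n^{1/2}$, and in that case

$$A_{t+1}=A+AW_tA,\qquad W_t=\Gamma(I-A\Gamma)^{-1}=n^{-1/2}(\rho\tilde Z\tilde Z^{T}-D),\qquad Z^{T}(I+AW_t)=c\rho\tilde Z^{T}.\tag{A3}$$

A sequence of vectors or matrices is said to be transported from a deterministic time $s$ if $Y_s$ is known at time $s$ and $Y_{t+1}=Y_t+A_tW_tY_t$ for $t\ge s$. Auxiliary variables are regarded as known at time zero. The sequence $A_t$ is itself transported.

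**LEMMA 1.** *Let $(N,\omega)$ be regular.*

*(a) With high probability $M_0,\ldots,M_N\succ0$. Moreover, $\max_t\|A_t\|$, $\max_t|\rho-1|$ and $\operatorname{tr}A_N-\operatorname{tr}A_0$ are $o_P(1)$.*

*(b) If a vector is transported from $\|Y_s\|\le1$, then $\max_t\|Y_t\|\le C$ with high probability, $\max_t\|Y_{t+1}-Y_t\|=o_P(1)$, and $\sum_tY_t^{T}W_tY_t=O_P(1)$.*

*(c) Let $(N',\omega')$ be regular with $N'\le N$, and use primes for its process, driven by the same observations. For vectors transported from deterministic unit vectors at time zero,*

$$Y_N^{T}Y'_{N'}=\frac{Y_0^{T}Y_0'}{1-\nu(\omega,\omega')/N}+o_P(1).$$

*Proof.* Run both processes together, freezing the primed one after $N'$. Let $Y$ range over the transported sequences in the statement together with $A$ and $A'$. Put $\chi_t=\operatorname{tr}A_t-\operatorname{tr}A_0$. Stop as soon as, in either process, $\operatorname{tr}A_t^4>1$, $|\chi_t|>1$ or some $\|Y_t\|_F^2>C_0$. The constant $C_0$ is chosen below.

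Before stopping, $\Delta$ and $\|Y_t^{T}\tilde Z\|^2$ are quadratic in $Z$, with bounded means and with coefficient matrices of bounded Frobenius norm. By Assumption 1 there is $\tau\to0$ such that the event $\Omega$ that all of them are at most $\tau n^{1/2}$ in absolute value has conditional probability $1-o(1/n)$. If $\Omega$ fails, set $W_t=W_t'=0$ and stop. With high probability this never happens.

Write $E_t$ for conditional expectation given the past. The one-step bounds below are deterministic and uniform in $t$. On $\Omega$,

$$n^{1/2}W=(\tilde Z\tilde Z^{T}-D^2)+(\rho-1)\tilde Z\tilde Z^{T}+(D^2-D),\tag{A4}$$

where $|\rho-1|\le2n^{-1/2}|\Delta|\le2\tau$ and $\|D^2-D\|\le n^{-1/2}\|A\|$. The first term has mean zero. By Cauchy–Schwarz, restricting it to $\Omega$ changes its mean by $o(n^{-1/2})$ in operator norm. Hence (A1) gives, for $H$ known at time $t$,

$$\|E_tW\|\le C/n,\qquad E_t\{\operatorname{tr}(HW)\}^2\le n^{-1}\{C\|H\|_F^2+o(1)\|H\|_*^2\}.\tag{A5}$$

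*Operator norm.* Let $U=AWA$. By (A1) and (A3), $\|U\|_F=o(1)$, $E_t\|U\|_F^2\le C/n$ and $E_t\|AU\|_F^2\le Cn^{-1}\operatorname{tr}A^4$. By (A5), $|E_t\operatorname{tr}(A^3U)|\le Cn^{-1}\operatorname{tr}A^4$. Expanding $(A+U)^4$ gives

$$E_t\operatorname{tr}A_{t+1}^4\le(1+C/n)\operatorname{tr}A_t^4+o(1/n).$$

Since $\operatorname{tr}A_0^4\to0$, the maximal inequality for nonnegative supermartingales yields $\max_t\operatorname{tr}A_t^4=o_P(1)$. We may therefore also stop when $\operatorname{tr}A_t^4$ exceeds a deterministic sequence tending slowly to zero. From now on $\operatorname{tr}A^4=o(1)$, and likewise for $A'$.

*Trace.* The increment of $\chi_t$ is $\operatorname{tr}(A^2W)$, whose second moment is $o(1/n)$ by (A5). The first and third terms of (A4) contribute $o(1/n)$ to its mean. The second contributes $n^{-1}E_t(\rho\Delta\|A\tilde Z\|^21_\Omega)$. Here $\|A\tilde Z\|^2$ has bounded mean and variance $o(1)$, while $E_t\Delta=\chi_t+o(1)$. Thus the mean increment is $n^{-1}\{O(|\chi_t|)+o(1)\}$. The inequalities of Doob and Gronwall give $\max_t|\chi_t|=o_P(1)$.

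*Inner products.* Write $\langle Y,Y'\rangle=\operatorname{tr}(Y^{T}Y')$. Its increment is

$$\langle AWY,Y'\rangle+\langle Y,A'W'Y'\rangle+\langle AWY,A'W'Y'\rangle .$$

The first two terms have the form $\operatorname{tr}(HW)$ or $\operatorname{tr}(HW')$ with $\|H\|_*=o(1)$, so their means and second moments are $o(1/n)$. On $\Omega$ the third is

$$n^{-1}(\tilde Z^{T}AA'\tilde Z')(\tilde Z^{T}YY'^{T}\tilde Z')$$

plus a remainder of mean absolute value $o(1/n)$. The first factor has variance $O(\|AA'\|_F^2)=o(1)$, and the second has bounded variance. The mean of the third term is therefore $n^{-1}\{J_t\langle Y,Y'\rangle+o(1)\}$, where $J_t=\operatorname{tr}(A_tA_t')$. This term is $o(1)$ on $\Omega$ and has mean absolute value $O(1/n)$, so its second moment is $o(1/n)$. By Doob's inequality, uniformly for $t\le N'$ up to and including the stopping time,

$$\langle Y_t,Y'_t\rangle=\langle Y_s,Y'_s\rangle+n^{-1}\sum_{r=s}^{t-1}J_r\langle Y_r,Y_r'\rangle+o_P(1).$$

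Now $N'J_0/n=\nu(\omega,\omega')/N\le1-\kappa$ by Cauchy–Schwarz. Taking $Y=A$ and $Y'=A'$, Gronwall's inequality gives $J_t=J_0/(1-tJ_0/n)+o_P(1)$. In general it then gives

$$\langle Y_t,Y_t'\rangle=\langle Y_s,Y_s'\rangle\frac{1-sJ_0/n}{1-tJ_0/n}+o_P(1).\tag{A6}$$

After time $N'$ only the first term of the increment remains, so the inner product changes by $o_P(1)$.

The same calculation applies to two sequences from one process, and shows that $\|Y_t\|_F^2\le\kappa^{-1}\|Y_s\|_F^2+o_P(1)$. If $C_0$ is large enough, no stopping therefore occurs, with high probability. This proves (a), (c) and the first claim of (b). The second claim follows from (A3) on $\Omega$, and the third from (A5) with $H=Y_tY_t^{T}$. ∎

**LEMMA 2.** *Let $(N,\omega)$ and $(N',\omega')$ be regular with $N'\le N$. Put $Q=(zI-G_0)^{-1}$, and pad primed vectors with zeros. Then $\|G_0\|<z$ with high probability, and*

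$$\Xi^{T}Q\Xi=\frac{I+O_P(n^{-1/2})}{\omega},\qquad (Q\Xi)^{T}(Q'\Xi')=\frac{I+o_P(1)}{\omega\omega'\{N-\nu(\omega,\omega')\}}.\tag{A7}$$

*Proof.* The first claim is the statement $M_N\succ0$. Let $h$ be a unit vector supported on the head, and put

$$\xi=\mathbf Zh,\qquad \beta_t=M_t^{-1}V^{1/2}\Psi_th,\qquad Y_t=h+V^{1/2}\beta_t,\qquad \phi_t=h^{T}\Psi_tY_t.$$

Subtraction gives $M_t(\beta_{t+1}-\beta_t)=V^{1/2}(ZZ^{T}-cI)Y_{t+1}$. Hence $Y_{t+1}-Y_t=A_t\Gamma Y_{t+1}$, so $Y_t$ is transported. The same identity gives

$$\phi_{t+1}-\phi_t=c+Y_t^{T}(ZZ^{T}-cI)Y_{t+1}=c+cn^{1/2}Y_t^{T}W_tY_t.$$

Since

$$zQ=I+\mathbf ZV^{1/2}M_N^{-1}V^{1/2}\mathbf Z^{T},\tag{A8}$$

we have $zQ\xi=\mathbf ZY_N$ and $z\xi^{T}Q\xi=\phi_N$. Lemma 1(b) and polarization prove the first part of (A7).

Let $g=\omega-\lambda_{q+1}$. For small fixed $\delta$, the pairs $(N,\omega\pm\delta g)$ are regular by (A2). The error in the first part of (A7) is $o_P(g/\omega^2)$. The function $\zeta\mapsto\xi^{T}(\zeta I-G_0)^{-1}\xi$ is convex above $\|G_0\|$, so its derivative at $z$ lies between the difference quotients formed with $z_N(\omega\pm\delta g)$. Letting $\delta\downarrow0$ and writing $y=N\omega Q\xi$, we obtain

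$$N^{-1}\|y\|^2=\{1-\nu(\omega)/N\}^{-1}+o_P(1).\tag{A9}$$

Define $y'$ similarly from a unit head vector $h'$, and put $\gamma=h^{T}h'/\{1-\nu(\omega,\omega')/N\}$. It remains to prove that $y^{T}y'/N'=\gamma+o_P(1)$.

We have $y_i=Z_i^{T}Y_N/c$, and $Y_t$ is symmetric in the observations processed by time $t$. Let $Y^\circ$ be the state after processing observations $3,\ldots,N$. Process observation $i\in\{1,2\}$ last. By Lemma 1, $DY_{N-1}-Y^\circ=o_P(1)$, and this difference is independent of $Z_i$. The last identity in (A3) then gives

$$y_i=Z_i^{T}Y^\circ+o_P(1)\qquad(i=1,2).$$

Likewise $y_i'=Z_i^{T}Y'^\circ+o_P(1)$. The vectors $Y^\circ$ and $Y'^\circ$ are independent of $(Z_1,Z_2)$, are bounded with high probability, and have inner product $\gamma+o_P(1)$.

Let $[\cdot]_L$ denote clipping to $[-L,L]$. Given bounded $Y^\circ$ and $Y'^\circ$, the two products $[Z_i^{T}Y^\circ]_L[Z_i^{T}Y'^\circ]_L$ are independent. By (A1), their means are $Y^{\circ T}Y'^\circ+O(1/L)$. Exchangeability now yields

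$$\lim_{L\to\infty}\limsup_{n\to\infty}E\Big(\frac1{N'}\sum_{i\le N'}[y_i]_L[y_i']_L-\gamma\Big)^2=0.\tag{A10}$$

Apply (A10) with $y'=y$ and compare it with (A9). Since $(y_i-[y_i]_L)^2\le y_i^2-[y_i]_L^2$, the mean squared clipping error tends to zero in probability as $n\to\infty$ and then $L\to\infty$. The same holds for $y'$. Cauchy–Schwarz removes the clipping in (A10). ∎

For $\zeta>\|G_0\|$ put $K(\zeta)=\Lambda^{-1}-\Xi^{T}(\zeta I-G_0)^{-1}\Xi$. By the inertia formula for Schur complements, $K(\zeta)$ and $\zeta I-G$ have the same numbers of negative and of zero eigenvalues. The next lemma therefore follows from (A7).

**LEMMA 3.** *Let $(N,\omega)$ be regular, with $n^{1/2}|\lambda_i-\omega|/\omega\to\infty$ for all $i\le q$. With high probability, $G$ has exactly $\#\{i\le q:\lambda_i>\omega\}$ eigenvalues above $z_N(\omega)$ and none equal to it.*

### A.3. Proof of Theorem 1

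Pass to a subsequence along which the expression in (2), with $j$ replaced by any $l\le j$, has a limit $x_l(C)\in[0,\infty]$ for every positive integer $C$. Let $x_l$ be the decreasing limit of $x_l(C)$ as $C\to\infty$.

**Condition (iii) implies (ii) and the assertion about directions.** Let $q$ be the smallest integer with $x_{q+1}\ge1$, so that $q<j$. Take $N=n$. For $0<t<1$ define $s(t)$ by $\nu\{s(t)\}=n(1-t)$, and put $\zeta(t)=z_n\{s(t)\}$. The function $s$ is increasing and convex, and $d\zeta=nt\,ds$. Because $x_{q+1}\ge1$, each pair $\{n,s(t)\}$ is regular. By (A2), for fixed $t<t'$,

$$s(t')/s(t)\le(1-t')^{-1/2},\qquad n^{1/2}\{s(t')-s(t)\}/s(t')\to\infty.\tag{A11}$$

A blind vector remains blind when $\mathcal J$ is made smaller. We may thus assume that $\varepsilon\le1/4$, that $x_q<1-2\varepsilon$ if $q\ge1$, and, after relabelling, that $\mathcal J$ consists of the last $n-m=\lceil\varepsilon n\rceil$ observations. Fix $\delta<\varepsilon/2$ and put

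$$\omega=s(\delta),\quad \omega_1=s(\delta/32),\quad z=\zeta(\delta),\quad z_1=\zeta(\delta/32),\quad g=\omega-\omega_1.$$

Then $0<z-z_1\le n\delta g$. We show that $\mu_j$ lies within $2n\delta g$ of $z$, whereas the resolvent at $z$, evaluated on a blind vector, is at most of order $1/(n\varepsilon g)$. All random inequalities below hold with high probability.

*Step* 1: *the first $q$ eigenvalues.* If $q\ge1$, then $\lambda_q(1+Cn^{-1/2})>s(2\varepsilon)$ for some $C$. By (A11), Lemma 3 applies at $s(\varepsilon)$ and at $\omega$. It gives $\mu_q>\zeta(\varepsilon)$ and $K(z)\prec0$. Concavity of $1-\nu/n$ and convexity of $s$ give

$$\mu_q-z\ge\zeta(\varepsilon)-\zeta(\delta)\ge n\varepsilon\{s(\varepsilon)-s(\delta)\}/2\ge n\varepsilon g/2.\tag{A12}$$

For every $q\ge0$, Lemma 3 also gives $\mu_{q+1}<z$.

*Step* 2: *the $j$th eigenvalue.* Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $T_n$, with unit eigenvectors $e_i$. By interlacing, $\mu_j\ge\eta_j$. Put

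$$f(\zeta)=\sum_{i\ge j}\frac{e_i^{T}Ve_i}{\zeta-\eta_i}.$$

At $\zeta=\zeta(t)$, with $c=\zeta(t)/\{ns(t)\}$, the sum over all $i$ equals $\operatorname{tr}A_n/(cn^{1/2})$, and each term is at most $\|A_n\|/(cn^{1/2})$. Lemma 1(a) gives

$$f\{\zeta(t)\}=1-1/c+o_P\{1/(cn^{1/2})\}.$$

As $t$ varies,

$$d(1/c)=(1/t-1/c)\,d\zeta/\zeta=(1-t/c)\,ds/(cs).$$

By (A11), $s$, $\zeta$ and $c$ vary by factors less than $1.1$ over $t\le\delta$. The increments of $1/c$ over $[\delta/32,\delta/16]$ and $[\delta/2,\delta]$ dominate the error term, again by (A11).

Up to factors $1+o_P(1)$, the chord slope of $-f$ is thus at least $15/(\delta z)$ over the first interval and at most $2/(\delta z_1)$ over the second. Since $f$ is convex,

$$4\le\frac{f'(z_1)}{f'(z)}\le\Big(\frac{z-\eta_j}{z_1-\eta_j}\Big)^2,$$

where the second inequality holds term by term. It follows that

$$z-\mu_j\le z-\eta_j\le2(z-z_1)\le2n\delta g.\tag{A13}$$

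*Step* 3: *the process at time $m$.* Let $M_t,c$ and $M_{1,t},c_1$ belong to $(n,\omega)$ and $(n,\omega_1)$, respectively. Then $M_{1,m}\succ0$, and

$$M_m=(c/c_1)M_{1,m}+(z-z_1)I+(1-c/c_1)(z_1I-T_m).$$

From $z\le z_1+n\delta g$ and $z_1\ge n\omega_1$ we get $1-c/c_1\ge(1-\delta)g/\omega$.

Put $\omega_2=s(3\varepsilon/2)$, so that $\omega_2\le1.27\omega_1$. The pair $(m,\omega_2)$ is regular, and the derivative of $z_m$ is at most $n\varepsilon/2$ on $[\omega_1,\omega_2]$. Hence

$$\|T_m\|<z_m(\omega_2)\le z_m(\omega_1)+0.2\,n\varepsilon\omega_1\le z_1-0.8\,n\varepsilon\omega_1.$$

Together these bounds give $M_m\succeq(n\varepsilon g/2)I$.

If $\vartheta$ is known at time $m$, Lemma 1(b) applied to $Y_t=A_t\vartheta$ gives

$$\vartheta^{T}(A_n-A_m)\vartheta=O_P(\|A_m\vartheta\|^2)=o_P(\vartheta^{T}A_m\vartheta).$$

The matrices $M_t$ are block diagonal with head block $zI$. So, for any $\theta$ known at time $m$,

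$$\theta^{T}M_n^{-1}\theta\le3\|\theta\|^2/(n\varepsilon g).\tag{A14}$$

*Step* 4: *conclusion.* Put $S=\mathbf X^{T}\mathbf X$. The Schur complement of the tail block of $zI-S$ is $z\Lambda^{1/2}K(z)\Lambda^{1/2}\prec0$. Block inversion and the Woodbury formula give

$$(zI-S)^{-1}\preceq M_n^{-1},\qquad (zI-G)^{-1}=Q+Q\Xi K(z)^{-1}\Xi^{T}Q\preceq Q.$$

If $q=0$, these are equalities.

For a blind direction $w$, apply (A14) with $\theta=w$. For a blind score $w$, use (A8) and apply (A14) with $\theta=V^{1/2}\mathbf Z^{T}w$. This vector is known at time $m$, and $\|\theta\|^2\le\|T_m\|\le z$. Since $z\ge ng$, we conclude that $w^{T}(zI-S)^{-1}w$ in the first case, and $w^{T}(zI-G)^{-1}w$ in the second, is at most $4/(n\varepsilon g)$.

In the spectral expansion of either form, only the first $q$ terms can be negative. By (A12) their sum is at least $-2/(n\varepsilon g)$. Hence, by (A13), $(w^{T}\hat v_j)^2$ or $(w^{T}\hat u_j)^2$, respectively, is at most

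$$2n\delta g\cdot\frac{6}{n\varepsilon g}=\frac{12\delta}{\varepsilon}.$$

As $\delta$ is arbitrary, both assertions follow.

**Condition (ii) implies (i).** Set the last $\lceil\varepsilon n\rceil$ entries of $u_i$ to zero and normalize. The result is an $\varepsilon$-blind score, and the part removed has squared length $\varepsilon+o_P(1)$. Thus $|u_i^{T}\hat u_j|\le\varepsilon^{1/2}+o_P(1)$ for every $\varepsilon$.

**Condition (i) implies (iii).** Suppose that (i) holds but $x=x_j<1$ along a subsequence. Write $\lambda=\lambda_j$. Choose $q<j$ such that $n^{1/2}(\lambda_i-\lambda)/\lambda$ diverges for $i\le q$ and is bounded for $q<i\le j$.

Each eigenvalue in $[\lambda(1-Cn^{-1/2}),\lambda]$ with index at least $j$ contributes asymptotically at least $(1/4-1/9)C^{-2}$ to $x_j(C)-x_j(3C)$. This difference tends to zero as $C\to\infty$. The upper limit of the number of such eigenvalues is therefore $o(C^2)$.

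By a diagonal argument we can choose $C_n\to\infty$ so slowly that, with $h=C_n\lambda n^{-1/2}$, the following hold:

(a) $h=o(\lambda)$, and $h=o(\lambda_q-\lambda)$ if $q\ge1$;

(b) $L(\theta)=\#\{i:\lambda_i\ge\lambda-\theta h\}=o(C_n^2)$ for each fixed $\theta$;

(c) with $L=L(1)$, $\|(u_1,\ldots,u_L)\|=O_P(1)$ and $\sum_{i\le L}(u_i^{T}\hat u_j)^2=o_P(1)$.

Form $G^{(1)}$ from the same $\mathbf Z$ by lowering $\lambda_i$ to $\lambda-h$ for $q<i\le L$. Form $G^{(2)}$ by doing so only for $j<i\le L$, so that $G^{(2)}\preceq G$. Give $G$ and $G^{(1)}$ heads of size $q$, and $G^{(2)}$ a head of size $j$.

In both modified models, $\nu/n\le x+o(1)$ on $[\lambda-h/2,\lambda+2h]$, and the same holds for the original model at $\lambda+h$. Indeed, the indices $i\le L(\theta)$ contribute $o(1)$ by (b). Every other term is within a factor $1+O(1/\theta)$ of its value at $\lambda+h$. All these points are thus regular. The corresponding functions $z_n$ differ there by $O(L\lambda^2/h)=o(nh)$.

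By Lemma 3, $G^{(1)}$ has no eigenvalue between $z_n^{(1)}(\lambda-h/2)$ and $z_n^{(1)}(\lambda+2h)$. The same lemma, applied to $G^{(2)}$ and $G$, gives

$$z_n^{(2)}(\lambda-h/4)\le\mu_j\le z_n(\lambda+h).$$

The distance from $\mu_j$ to the spectrum of $G^{(1)}$ is therefore at least $(1-x)nh/5$. But this distance is at most

$$\|(G-G^{(1)})\hat u_j\|=n\Big\|\sum_{q<i\le L}(\lambda_i-\lambda+h)u_iu_i^{T}\hat u_j\Big\|=o_P(nh)$$

by (c), which is a contradiction. ∎

### A.4. Proof of Theorem 2

Take $q=k$, and relabel so that $\mathcal I=\{1,\ldots,m\}$. For a sample size $N\in[\kappa n,n]$, call $j\le k$ strong if $\lim\nu(\lambda_j)/N<1$, and weak otherwise.

If $j$ is strong, then $\lambda_j\ge\max(\lambda_k,\omega_*)$, so $(N,\lambda_j)$ is regular by Assumption 2. If $j$ is weak, let $\omega_0$ be the larger of $\lambda_j$ and the root of $\nu=N$. Then $\nu(\omega_0)/N\to1$. By Assumption 2 and (A2), also $\nu\{\omega_0(1+CN^{-1/2})\}/N\to1$. A weak index thus satisfies (2) for sample size $N$, and Theorem 1 applies to it.

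*Step* 1: *representation of strong components.* Put $g_j=\lambda_j-\lambda_{k+1}$. For strong $j$ we may assume that every $g_i/g_j$, $i\le k$, converges in $[0,\infty]$. Write $i\sim j$ if the limit is 1. This partitions the strong indices into clusters. Within a cluster, the ratios of the values of $\lambda_i$, of $\sigma(\lambda_i)$ and of $\nu(\lambda_i)$ tend to 1.

Apply Lemma 3 at $\lambda_j\pm\delta g_j$ and let $\delta\downarrow0$. This gives

$$\mu_j=z_N(\lambda_j)+o_P(ng_j).\tag{A15}$$

Lemma 2 at $\lambda_j-\delta g_j$ gives $z_N(\lambda_j)-\|G_0\|\ge\kappa ng_j$. Consequently, in operator norm,

$$(\mu_jI-G_0)^{-1}=\{I+o_P(1)\}\{z_N(\lambda_i)I-G_0\}^{-1}\qquad(i\sim j).$$

Since $K$ is monotone, (A7) at $\lambda_j\pm\delta g_j$ also gives

$$K(\mu_j)=\Lambda^{-1}-\lambda_j^{-1}I+o_P(g_j/\lambda_j^2).$$

The $j$th score vector is proportional to $(\mu_jI-G_0)^{-1}\Xi\alpha_j$, where $\alpha_j$ is a unit null vector of $K(\mu_j)$. If $i\not\sim j$, then $|\lambda_i^{-1}-\lambda_j^{-1}|\ge\kappa g_j/\lambda_j^2$, so the $i$th entry $\alpha_{ij}$ is $o_P(1)$. For strong $i$ define

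$$F_i=\lambda_i\{N-\nu(\lambda_i)\}^{1/2}\{z_N(\lambda_i)I-G_0\}^{-1}\xi_i .$$

By (A7) these vectors are asymptotically orthonormal, and the $j$th score vector equals

$$\sum_{i\sim j}\alpha_{ij}F_i+o_P(1).\tag{A16}$$

Score vectors are orthonormal, so $(\alpha_{ij})$ is asymptotically an orthogonal matrix on each cluster.

*Step* 2: *strong scores.* Write $F_i$ for $N=n$ and $F_l^*$ for $N=m$, and let $\delta_{il}$ be the Kronecker delta. By (A7),

$$u_l^{T}F_i=\delta_{il}\,a_i^{1/2}+o_P(1),\qquad F_l^{*T}F_i=\delta_{il}\Big\{\frac{m-\nu(\lambda_l)}{n-\nu(\lambda_l)}\Big\}^{1/2}+o_P(1).\tag{A17}$$

The first relation holds for all $l\le k$, and the second for $l$ strong for $m$. The ratio in braces is $1-\varepsilon/a_l+o(1)$.

By (A16), the corresponding parts of the matrices $(u_l^{T}\hat u_j)$ and $(u_l^{*T}\hat u_j)$ are asymptotically block diagonal over clusters. Each block is asymptotically an orthogonal matrix multiplied by $a_j^{1/2}$ or by $(1-\varepsilon/a_j)^{1/2}$, respectively.

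*Step* 3: *strong directions.* The singular value relations give

$$v_l^{T}\hat v_j=(n\lambda_l/\mu_j)^{1/2}u_l^{T}\hat u_j,\qquad v_l^{*T}\hat v_j=(\mu_j/\mu_l^*)^{1/2}u_l^{*T}\hat u_j .$$

Within a cluster, (A15) shows that the squared factors are, up to $o_P(1)$,

$$\frac{n}{n+\sigma(\lambda_j)}=\frac{b_j}{a_j},\qquad \frac{n+\sigma(\lambda_j)}{m+\sigma(\lambda_j)}=\frac{a_j}{a_j-\varepsilon b_j}+o(1).$$

This gives the blocks required in (5). Entries outside the blocks remain $o_P(1)$ whenever the factor is bounded.

If a factor diverges, then $z_n(\lambda_i)/z_n(\lambda_{i'})\to\infty$, where $i$ is the smaller and $i'$ the larger of the indices $j,l$, both being strong. Because $\omega\sigma(\omega)$ is decreasing, $n\lambda_i/z_n(\lambda_{i'})\to\infty$. Hence $\sigma(\lambda_i)/n\to0$, and $\nu(\lambda_i)/n\to0$ by (A2), so that $b_i\to1$. The block for the cluster of $i$ is then asymptotically orthogonal. The whole matrix of cosines has norm at most 1, so the other entries in the rows and columns of that block are again $o_P(1)$.

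*Step* 4: *weak components.* If $j$ is weak for $n$, all its inner products in (4) and (5) vanish by Theorem 1. Indeed, (i) covers $u_l$, and the vectors $u_l^*$, $v_l$ and $v_l^*$ are $\varepsilon/2$-blind.

Suppose finally that $j$ is strong for $n$ and $l$ is weak for $m$. We use the principle that stable and sensitive quantities are uncorrelated (Benjamini et al., 1999). Take $\delta<\min(\lim a_j,1-\varepsilon)$, and delete from the full sample a set $\mathcal J\subset\mathcal I$ of size $\lceil\delta n\rceil$. By Steps 2 and 3, $\hat u_j$ and $\hat v_j$ lie within $(\delta/a_j)^{1/2}+o_P(1)$ of the spans of the first $k$ score vectors and directions of this reduced sample.

Those vectors, with the scores restricted to $\mathcal I$, are $\delta$-blind for the sample $\mathcal I$, the observations outside $\mathcal I$ serving as auxiliary variables. By Theorem 1 for that sample, they are asymptotically orthogonal to $u_l^*$ and $v_l^*$. Therefore $|u_l^{*T}\hat u_j|$ and $|v_l^{*T}\hat v_j|$ are at most $(\delta/a_j)^{1/2}+o_P(1)$. Letting $\delta\downarrow0$ shows that both are $o_P(1)$.

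All entries of the four matrices of inner products have now been treated. They give (5), $R_j^2=a_j+o_P(1)$ and $r_j(\mathcal I)=(1-\varepsilon/a_j)_++o_P(1)$. The map $a\mapsto(1-\varepsilon/a)_+$ is Lipschitz, so (4) follows. ∎

### A.5. Proof of Theorem 3

Write $|\mathcal I_s|=\lceil n(1-\varepsilon_s)\rceil$, where the $\varepsilon_s$ are independent and uniform on $(0,1)$. Since $0\le r_j\le1$, Theorem 2 and dominated convergence give

$$E|r_j(\mathcal I_1)-(1-\varepsilon_1/a_j)_+|\to0.$$

The variables $(1-\varepsilon_s/a_j)_+$ are independent and bounded, with mean $a_j/2$. Hence $\hat a_j=a_j+o_P(1)=R_j^2+o_P(1)$. The assertion about $\hat d(t)$ follows because $a_1\ge\cdots\ge a_k$. ∎
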